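# THE EXACT BLOW-UP RATE OF THE OPTIMAL CONTROL IN A PARABOLIC PROBLEM WITH A FINAL STATE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the distributed control of the heat equation, with Neumann conditions, in a smooth bounded domain of any dimension. The cost is quadratic, with control weight $N>0$ and a Hölder continuous final target $y_d$. The final state must be nonnegative, and the control is bounded below by a constant $\alpha<0$. We prove that the maximum of the optimal control at time $T-s$, divided by $\sqrt{\log(1/s)\log\log(1/s)}$, converges as $s\to0$. The limit is the maximum of $(\alpha-y_d/N)^+$ on the boundary of the interior of the contact set. The control and the Lagrange multiplier are bounded exactly when this number vanishes. It is positive for a nonempty open set of targets, which contains polynomials. We also find the exact singularity of the multiplier, and of the final state inside the domain, at the regular points of the free boundary where $y_d<N\alpha$.

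## 1. INTRODUCTION.

Let $y_u$ be the solution of the heat equation with source $u$ in a cylinder $Q=\Omega\times(0,T)$. We are interested in the problem

$$
\min\ \frac N2\|u\|_{L^2(Q)}^2+\frac12\|y_u(T)-y_d\|^2_{L^2(\Omega)},\qquad u\ge\alpha,\quad y_u(T)\ge0. \tag{1.1}
$$

J.F. Bonnans and E. Casas [5] used it as a model of a state constraint whose admissible set has no interior point in the natural space. In dimensions 2 and 3 they obtained a multiplier which is a measure, and deduced that the optimal control is continuous for $t<T$. This leaves open its behaviour at $t=T$, the only time at which the constraint acts. That behaviour decides in which function spaces (1.1) can be posed, and in particular whether $L^\infty(Q)$ is one of them.

The general theory of parabolic state constraints also gives measures (E. Casas [8]). For elliptic problems, under suitable hypotheses, the adjoint state is nevertheless bounded (E. Casas, M. Mateos, B. Vexler [10]). For parabolic constraints imposed in the whole cylinder, C. Christof and B. Vexler [11] improved the regularity of the adjoint state, and E. Casas, M. Mateos and A. Rösch [9] point to its boundedness as the missing step in a second order analysis. We know of no earlier result giving the singularity of the solution of (1.1).

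For Neumann conditions, a smooth domain, $N>0$, $\alpha<0$ and Hölder continuous $y_d$, we prove that the optimal control $\bar u$ satisfies

$$
\|\bar u(T-s)\|_{L^\infty(\Omega)}=(A+o(1))\sqrt{\log\tfrac1s\,\log\log\tfrac1s}\,,
$$

with an explicit constant $A$, and that $\bar u$ is bounded if $A=0$. The constant can be positive for polynomial targets. Thus a *lower* bound on the control can drive the optimal control to $+\infty$.

The mechanism is the following. The final state solves an obstacle problem whose right-hand side $F$ depends nonlocally and nonlinearly on the multiplier. Let $M$ be the mean size of $F$ at the scale $\sqrt s$ around a contact point, and let $L=\log(1/s)$. Where the contact set is close to a half-space, we show that

$$
\frac{dM}{dL}\approx a^2\,\frac{\log M}{M},\qquad a=(\alpha-y_d/N)^+,
$$

and this gives the rate. The main difficulty lies at the scales where the contact set is thin, since $dM/dL$ may then be of order one. We construct a Lyapunov function, from a truncated Hessian of the final state, which shows that such scales cannot sustain the growth.

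Several tools come from elsewhere. We use L.A. Caffarelli's theory of the obstacle problem [6, 7]. The comparison with a problem having a constant right-hand side follows I. Blank [3] and I. Blank, Z. Hao [4]. The idea of following a quadratic approximation from scale to scale is taken from J. Andersson, H. Shahgholian, G.S. Weiss [2] and J. Andersson, E. Lindgren, H. Shahgholian [1]. The function $E$ of Section 3 is a caloric relative of R.F. Gundy's density of the area integral [15].

We treat only the model (1.1). We do not consider nonlinear equations, nor the $C^1$ regularity of the free boundary.

## 2. SETTING OF THE PROBLEM AND MAIN RESULTS.

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a bounded connected open set of class $C^\infty$, and let $T>0$. For $u\in L^2(Q)$, the state $y_u$ solves

$$
\partial_ty-\Delta y=u\ \text{ in }Q,\qquad \partial_\nu y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=0. \tag{2.1}
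$$

We assume throughout that

$$
N>0,\qquad \alpha<0,\qquad y_d\ \text{is Hölder continuous on }\overline\Omega. \tag{2.2}
$$

The control $u=0$ is admissible, so (1.1) has a unique solution $\bar u$. We put

$$
z=y_{\bar u}(T),\qquad \Lambda=\{x\in\overline\Omega;\ z(x)=0\},\qquad a=\alpha+\frac{z-y_d}N .
$$

Interiors and boundaries of subsets of $\overline\Omega$ are taken relative to $\overline\Omega$. Section 3 shows that $z\in C^1(\overline\Omega)$, and that the multiplier $\mu$ of the state constraint is a nonnegative function, continuous on the interior $\Lambda^\circ$ of $\Lambda$. We define

$$
S=\partial(\Lambda^\circ),\qquad d(x)=\operatorname{dist}(x,S),\qquad \ell(s)=\sqrt{\log\tfrac1s\,\log\log\tfrac1s},
$$

$$
A=\max_S\,(\alpha-y_d/N)^+\qquad(A=0\text{ if }S=\emptyset).
$$

**Theorem 2.1:**

*Under (2.2),*
$$
\lim_{s\to0}\frac{\|\bar u(T-s)\|_{L^\infty(\Omega)}}{\ell(s)}=A .
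$$
*The three conditions $\bar u\in L^\infty(Q)$, $\mu\in L^\infty(\Omega)$ and $A=0$ are equivalent. If $A>0$, then $z\notin C^{1,1}_{loc}(\Omega)$.* □

Let $S_{reg}$ be the set of points $x_0\in\partial\Lambda$ such that

$$
y_d(x_0)<N\alpha\qquad\text{and}\qquad\limsup_{r\to0}r^{-n}|\Lambda\cap B_r(x_0)|>0 .
$$

**Theorem 2.2:**

*Assume (2.2).*

*(i) The set $S_{reg}$ is open in $\partial\Lambda$, and it is a dense subset of $S\cap\{y_d<N\alpha\}$.*

*(ii) If $x_0\in S_{reg}$, then*
$$
\lim_{s\to0}\frac{\bar u(x_0,T-s)}{\ell(s)}=\frac{a(x_0)}2,\qquad \lim_{\Lambda^\circ\ni x\to x_0}\frac{\mu(x)}{\ell(d(x)^2)}=Na(x_0).
$$
*If moreover $x_0\in\Omega$, then*
$$
\lim_{x\to x_0,\ x\notin\Lambda}\frac{z(x)}{d(x)^2\,\ell(d(x)^2)}=\frac{a(x_0)}4 .
$$

*(iii) If $x_0\in\overline\Omega\setminus S_{reg}$, then $\bar u(x_0,T-s)=O(|\log s|^\varepsilon)$ as $s\to0$, for every $\varepsilon>0$.* □

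**Theorem 2.3:**

*Fix $\Omega$, $T$, $N>0$ and $\alpha<0$. Among the Hölder continuous targets, those for which $A>0$ contain a nonempty set which is open for the uniform norm. In particular, some of them are polynomials.* □

The proofs are completed in Section 7. The positive constants $C,c$ depend only on the data and on the exponents in use. We write $v^\pm=\max(\pm v,0)$.

## 3. FIRST ORDER OPTIMALITY CONDITIONS.

Let $P_s$ be the Neumann heat semigroup. For $0<s\le3T$ and $0\le j\le3$, its kernel satisfies (see [13, 16])

$$
|\nabla_x^jP_s(x,x')|\le Cs^{-\frac{n+j}2}e^{-c|x-x'|^2/s},\qquad P_s(x,x')\ge cs^{-\frac n2}e^{-C|x-x'|^2/s}. \tag{3.1}
$$

Given $f\in L^2(\Omega)$, we set $w(s)=P_sf$ and

$$
\begin{gathered}
Z(f)=\int_0^TP_tw^+(t)\,dt,\qquad M(\cdot,s)=P_{2T}f+2\int_s^T\Delta P_tw^-(t)\,dt,\\
E(\cdot,s)=M(\cdot,s)+P_sw^-(s).
\end{gathered}\tag{3.2}
$$

For $s>T$ we put $M(\cdot,s)=M(\cdot,T)$.

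**Lemma 3.1:**

*(i) As $s\to0$, $M(\cdot,s)$ has a limit $F$ in $L^2(\Omega)$, and $\|F-P_{2T}f\|_2\le\|f^-\|_2$. The function $Z(f)$ lies in the domain of the Neumann Laplacian, and $2\Delta Z(f)=F-f$.*

*(ii) On $(0,T]$, $E$ is nonnegative and nonincreasing in $s$. It tends to $F+f^-$ as $s\to0$. If $w^+\not\equiv0$, then $F+f^-\ge c_0$ for some constant $c_0>0$.*

**Proof:**

The energy inequalities for $w^-$ and for $P_t\varphi$ read

$$
\int_0^T\|\nabla w^-\|_2^2\,dt\le\tfrac12\|f^-\|_2^2,\qquad \int_0^T\|\nabla P_t\varphi\|_2^2\,dt\le\tfrac12\|\varphi\|_2^2 .
$$

Since $(\Delta P_tw^-,\varphi)=-(\nabla w^-,\nabla P_t\varphi)$, they give the convergence and the bound. From $w^+=w+w^-$ we get

$$
2\Delta\int_s^TP_tw^+(t)\,dt=M(\cdot,s)-P_{2s}f, \tag{3.3}
$$

and (i) follows by letting $s\to0$.

If $\psi$ is smooth and convex, then $\psi(w)$ satisfies the Neumann condition, $(\Delta-\partial_s)\psi(w)\ge0$, and

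$$
\frac d{ds}P_s\psi(w)=2\Delta P_s\psi(w)-P_s(\Delta-\partial_s)\psi(w).
$$

Let $\psi(t)\to t^-$ uniformly. Then $\sigma=(\Delta-\partial_s)w^-=(\Delta-\partial_s)w^+$ is a nonnegative measure in $Q$, and

$$
E(x,s_1)-E(x,s_2)\ge\int_{\Omega\times(s_1,s_2)}P_s(x,x')\,d\sigma(x',s)\qquad(s_1<s_2). \tag{3.4}
$$

Moreover $E(\cdot,T)=P_Tw^+(T)\ge0$. If $\sigma\ne0$, (3.4) and (3.1) give $c_0$. If $\sigma=0$, then $w^+$ is caloric. When $w^+\not\equiv0$, the strong maximum principle then gives $w(T)>0$, so $E(\cdot,T)\ge c_0$. □

The next result is obtained by the classical device of testing a penalized equation with the penalty term.

**Proposition 3.1:**

*There is a unique $\mu\in L^2(\Omega)$ such that, with $m=\mu/N$,*
$$
\mu\ge0,\quad \mu z=0,\quad \bar u(T-s)=\alpha+(P_sf)^+,\quad f=m-a. \tag{3.5}
$$

**Proof:**

Replace the state constraint by the penalty $\frac1{2\varepsilon}\|y_u(T)^-\|_2^2$. By strong convexity, the minimizers $u_\varepsilon$ converge to $\bar u$ in $L^2(Q)$. With obvious notation, they satisfy the last two relations of (3.5) with $\mu_\varepsilon=z_\varepsilon^-/\varepsilon$. Hence $z_\varepsilon=\alpha T+Z(f_\varepsilon)$ and

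$$
m_\varepsilon=a_\varepsilon+F_\varepsilon-2\Delta z_\varepsilon .
$$

We multiply by $m_\varepsilon$. Since $(\Delta z_\varepsilon,z_\varepsilon^-)\ge0$ and $f_\varepsilon^-\le a_\varepsilon^+$, we obtain

$$
\|m_\varepsilon\|_2\le2\|a_\varepsilon\|_2+\|(P_{2T}f_\varepsilon)^+\|_2\le 2\|a_\varepsilon\|_2+T^{-1/2}\|u_\varepsilon-\alpha\|_{L^2(Q)} .
$$

As $(\mu_\varepsilon,z_\varepsilon)\le0$, every weak limit point of $\mu_\varepsilon$ satisfies (3.5).

The control $u\equiv\alpha$ is not admissible. Therefore $\bar u$ determines $P_sf$ on a nonempty open set. Analyticity in $x$ and the injectivity of $P_s$ give uniqueness. □

From now on $w,M,E,F$ correspond to the function $f$ of (3.5), so that $z=\alpha T+Z(f)$. Since $\Delta z=0$ a.e. on $\Lambda$, and $f=-a$ outside $\Lambda$, Lemma 3.1 gives, almost everywhere,

$$
\begin{gathered}
2\Delta z=(F+a)\mathbf 1_{\{z>0\}},\qquad m=(F+a)\mathbf 1_\Lambda,\\
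f=F\ge c_0\ \text{ on }\Lambda,\qquad F+a\ge c_0\ \text{ on }\{z>0,\ a\ge0\}.
\end{gathered}\tag{3.6}
$$

**Proposition 3.2:**

*We have $f^-\in L^\infty(\Omega)$, and $\mu\in L^p(\Omega)$, $z\in W^{2,p}(\Omega)$ for all $p<\infty$. Moreover $|s\,\partial_sM|\le C$ and*

$$
|M(x,t)-M(x',s)|\le C\Big(1+\big|\log\tfrac ts\big|+\log\big(1+\tfrac{|x-x'|}{\sqrt s}\big)\Big), \tag{3.7}
$$

$$
M\ge-C,\qquad M(x,t)\ge M(x,s)-C\ \ (t\le s),\qquad F\ge M(\cdot,s)-C, \tag{3.8}
$$

$$
\int_{\Omega\cap B_{\sqrt s}(x)}|F(x')-M(x,s)|^p\,dx'\le Cs^{n/2}. \tag{3.9}
$$

**Proof:**

We first show that $z$ is bounded. Suppose that $P_sz\le Cs^{-b}$ on $(0,3T]$, where $b>0$ is not an integer. This is true if $b\ge n/4$. Then $P_sf^-\le Cs^{-b}$. As $w^-(t)\le P_tf^-$, (3.1) gives

$$
|\Delta P_{s+t}w^-(t)|\le C(s+t)^{-1-b},
$$

whence $|P_sF|\le Cs^{-b}$. By (3.6) and Lemma 3.1, $f^+\le F+f^-+C$, so $P_sf^+\le Cs^{-b}$. Now

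$$
P_sz\le\int_0^TP_{s+2t}f^+\,dt .
$$

This allows us to replace $b$ by $b-1$ if $b>1$, and it bounds $z$ if $b<1$. After finitely many steps, $z$, $f^-$ and $w^-$ are bounded.

Then (3.1) gives $s|\partial_sM|+\sqrt s|\nabla M|\le C$ for $s\le T$, hence (3.7). As $E-M$ is bounded, (3.8) follows from Lemma 3.1. The function $F-M(\cdot,s)$ is bounded below, and

$$
P_s\big(F-M(\cdot,s)\big)=2\int_0^s\Delta P_{s+t}w^-(t)\,dt\le C .
$$

With (3.1) and (3.7), this proves (3.9) for $p=1$. The John–Nirenberg inequality on $\overline\Omega$ (see [12]) gives it for every $p$. So $F\in L^p$, and (3.6) gives the regularity of $\mu$ and $z$. □

Summing (3.9) over dyadic annuli, we get, for any fixed $c>0$,

$$
s^{-n/2}\!\int_\Omega e^{-c|x-x'|^2/s}|F(x')-M(x,s)|\,dx'\le C,\qquad P_s|f|(x)\le M(x,s)+C. \tag{3.10}
$$

**Remark 3.1:**

The bounds of Proposition 3.2 are uniform when $y_d$ stays in a bounded subset of $L^\infty(\Omega)$.

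**Lemma 3.2:**

*(i) If $a(x_0)\le0$, then $|M(x_0,s)|\le C$ for all $s$.*

*(ii) $F$ is continuous on $\Lambda^\circ$. If $x\in\Lambda^\circ$ and $x_1$ is a nearest point of $S$, then*
$$
|F(x)-M(x_1,d(x)^2)|\le C,\qquad M(x,s)\le M(x_1,s)+C\quad\text{for all }s .
$$

**Proof:**

We use $w^-(t)\le P_tf^-$ and (3.1). In case (i), $f^-\le a^+\le C|x-x_0|^\beta$ for some $\beta>0$. So $|\Delta P_tw^-(t)|(x_0)\le Ct^{\beta/2-1}$, which is integrable.

In case (ii), $f^-=0$ a.e. on $\Lambda$ by (3.6), and $\Lambda$ contains $\overline\Omega\cap B_{cd(x)}(x)$. Hence

$$
|\Delta P_tw^-(t)|(x)\le Ct^{-1}e^{-cd(x)^2/t}.
$$

So $M(\cdot,s)$ converges locally uniformly in $\Lambda^\circ$, and $|M(x,s)-M(x,d(x)^2)|\le C$ for $s\le d(x)^2$. We conclude with (3.7) and (3.8). □

## 4. THE OPTIMALITY SYSTEM NEAR A CONTACT POINT.

We treat interior and boundary points together, by reflection. There is $\rho>0$ such that each $x_0\in\overline\Omega$ has a chart $\pi:B_\rho\to\overline\Omega$, with $\pi(0)=x_0$, of the following kind. Far from $\partial\Omega$, $\pi$ is a translation. Near $\partial\Omega$, we start from

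$$
(\eta',\eta_n)\mapsto X(\eta')+|\eta_n|\,\nu(\eta'),
$$

where $X$ parametrizes $\partial\Omega$ and $\nu$ is the inner normal. The induced metric $g_{ij}(\eta',|\eta_n|)\,d\eta_id\eta_j+d\eta_n^2$ is Lipschitz. We compose with an affine map so that $\pi(0)=x_0$ and the metric is Euclidean at $0$.

Uniformly in $x_0$, the map $\pi$ is Lipschitz and at most two-to-one, its Jacobian is bounded above and below in absolute value, and $\pi(B_r)\supset\overline\Omega\cap B_{cr}(x_0)$. We denote $v\circ\pi$ by $v$, and extend it by zero outside $B_\rho$. If $v$ satisfies the Neumann condition and is of class $W^{2,p}$ (resp. $C^3$), then it is of class $W^{2,p}$ (resp. $C^{2,1}$) in $B_\rho$. In the chart variable $\zeta$,

$$
\Delta=g^{ij}\partial_{ij}+b^i\partial_i,\qquad g^{ij}\text{ Lipschitz},\quad g^{ij}(0)=\delta^{ij},\quad b^i\text{ bounded}.
$$

We write $\Delta_0$ for the flat Laplacian and $G_s$ for the heat kernel of $\mathbb R^n$.

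**Lemma 4.1:**

*For small $s$, $|\zeta|\le\rho/4$ and $n<p\le\infty$,*
$$
|P_sv(\zeta)-G_s*v(\zeta)|\le C(|\zeta|+\sqrt s)\,s^{-n/2p}\|v\|_p, \tag{4.1}
$$
$$
s\,|D^2P_sv(0)-D^2G_s*v(0)|\le Cs^{1/6}\|v\|_\infty. \tag{4.2}
$$

**Proof:**

Let $\chi\in C_c^\infty(B_\rho)$ be equal to 1 on $B_{\rho/2}$. By (3.1),

$$
(\partial_t-\Delta_0)(\chi P_tv)=\operatorname{div}g_1+g_0,\qquad |g_0|+|\zeta|^{-1}|g_1|\le Ct^{-1/2-n/2p}\|v\|_p .
$$

Duhamel's formula bounds $|\chi P_sv-G_s*(\chi v)|(\zeta)$ by

$$
C\|v\|_p\int_0^s\big(1+(s-t)^{-1/2}(|\zeta|+\sqrt s)\big)\,t^{-1/2-n/2p}\,dt .
$$

The term $G_s*((1-\chi)v)$ is exponentially small on $B_{\rho/4}$. This proves (4.1).

On $B_{\sqrt s}$, the function $P_sv-G_s*v$ is thus $O(\sqrt s\,\|v\|_\infty)$, and its third derivatives are $O(s^{-3/2}\|v\|_\infty)$. Taylor's formula with increments of length $s^{2/3}$ gives (4.2). □

Fix $x_0\in\partial\Lambda$ and put $a_0=a(x_0)$. In view of Lemma 3.2(i), **we assume $a_0>0$ until the end of Section 6.** The constants in our estimates do not depend on $x_0$.

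We use the variable $L\ge L_0$, with $L_0$ large and fixed, and we set

$$
s=e^{-L},\qquad r=\sqrt{2s},\qquad M(L)=M(x_0,s).
$$

A prime denotes $d/dL$. We have $|M'|\le C$ and $M\le CL$. In particular, when $M$ is large, $r$ is exponentially small in $M$. Let $\gamma$ be the standard Gaussian density on $\mathbb R^n$, and define

$$
h(\xi)=\int\gamma(\xi-\eta)\,m(r\eta)\,d\eta,\qquad z_s=\alpha T+\int_s^TP_tw^+(t)\,dt,\qquad H(L)=D^2z_s(0).
$$

By (4.1) with $p=4n$, and the Hölder continuity of $a$,

$$
w(r\xi,s)=h(\xi)-a_0+O(s^c)\qquad\text{for }|r\xi|\le s^{1/4}. \tag{4.3}
$$

Also $|w(s)|+h\le Cs^{-1/8}$ everywhere. We differentiate the definitions of $M$ and $H$ and apply (4.2) and (4.3). This gives

$$
M'=\int(|\xi|^2-n)\,(a_0-h)^+\gamma\,d\xi+O(s^c), \tag{4.4}
$$

$$
H'=\frac12\int(\xi\otimes\xi-\mathrm{Id})\,(h-a_0)^+\gamma\,d\xi+O(s^c). \tag{4.5}
$$

We have $|(\Delta-\Delta_0)z|\le C(|\zeta||D^2z|+|\nabla z|)$. Since $z\in W^{2,p}$ for all $p$, the $L^p$ means of this function on balls centered at $0$ are bounded. So (3.6), (3.7) and (3.9) give, for $1\le R\le\rho/r$,

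$$
\frac1{|B_{Rr}|}\int_{B_{Rr}}\big|2\Delta_0z-M(L)\mathbf 1_{\{z>0\}}\big|^p+\big|m-M(L)\mathbf 1_\Lambda\big|^p\le C\log^p(2R). \tag{4.6}
$$

We shall also use the usual nondegeneracy property. Suppose that $\zeta\in\overline{\{z>0\}}$, $\overline B_t(\zeta)\subset B_\rho$, and $2\Delta z\ge\lambda>0$ on $\{z>0\}\cap B_t(\zeta)$. Then

$$
\max_{\overline B_t(\zeta)}z\ge c\lambda t^2. \tag{4.7}
$$

When $z(\zeta)>0$, this follows from the maximum principle for $z-c\lambda|\cdot-\zeta|^2$ in $\{z>0\}\cap B_t(\zeta)$. The general case follows by continuity.

The next lemma starts the blow-up.

**Lemma 4.2:**

*If $x_0\in S_{reg}$, then $M(L)\to\infty$ as $L\to\infty$.*

**Proof:**

Otherwise $M(L)$ is bounded, by (3.8). Take $r_j\to0$ such that $r_j^{-n}|\Lambda\cap B_{r_j}|$ stays away from zero. Put $z^j(\xi)=r_j^{-2}z(r_j\xi)$ and $f^j(\xi)=f(r_j\xi)$.

We have $z^j\ge0$ and $z^j(0)=0$. By (4.6), Harnack's inequality and the $L^p$ estimates [14], the sequence $z^j$ is bounded in $W^{2,p}_{loc}(\mathbb R^n)$. Along a subsequence, $z^j\to V$ locally uniformly and $f^j\rightharpoonup f^\infty$ in $L^p_{loc}$. By (4.1) and (4.6),

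$$
w(r_j\xi,r_j^2t)\to W(\xi,t)=G_t*f^\infty(\xi)
$$

locally uniformly in $\mathbb R^n\times(0,\infty)$. By (3.6) and (4.7), $V\not\equiv0$.

The function $E(x_0,\cdot)$ is monotone and bounded. So $E(x_0,r_j^2t_1)-E(x_0,r_j^2t_2)\to0$ for $0<t_1<t_2$. Since $w^-$ is bounded, Lemma 4.1 turns this into

$$
2\int_{t_1}^{t_2}\big(\Delta_0G_t*W^-(t)\big)(0)\,dt-\Big[\big(G_t*W^-(t)\big)(0)\Big]_{t_1}^{t_2}=0 .
$$

The computation leading to (3.4), made in $\mathbb R^n$, now shows that $W^-$ is caloric. On a ball where $V>0$ we have $f^\infty=-a_0$, so $W^->0$ at its center for all small $t$. By the strong maximum principle, $W<0$ everywhere. Hence $w^+(r_j\xi,r_j^2t)\to0$ locally uniformly.

Up to an additive constant,

$$
z^j=\int_0^{T/r_j^2}g_j(\cdot,t)\,dt,\qquad g_j(\xi,t)=\big(P_\tau w^+(\tau)\big)(r_j\xi),\quad\tau=r_j^2t .
$$

By (3.7) and (3.10), $w^+(x,\tau)\le C\log(2+|x-x_0|/\sqrt\tau)$, with $C$ depending on the bound for $M$. Therefore, on each ball $B_R$,

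$$
|g_j|\le C_R(1+|\log t|)\quad(t\le1),\qquad |D^3g_j|\le C_Rt^{-3/2}\quad(t\ge1).
$$

By (3.1), both quantities tend to zero for fixed $t$. Splitting the integral at $t=1$ and using dominated convergence, we get $D^3V=0$.

So $V$ is a nonzero polynomial, and its zero set is negligible. Then $|\{z^j=0\}\cap B_1|\to0$, contrary to the choice of $r_j$. □

## 5. THE CASE OF A THIN CONTACT SET.

We measure the mass of the multiplier at the scale $r$ by

$$
q(L)=\int m(r\xi)\max(1,|\xi|)^{-n-1/2}\,d\xi .
$$

**Proposition 5.1:**

*There is $\theta_0>0$ with the following property. If $1+q\le\theta_0M$ on an interval $[L_1,L_2]$, then*
$$
M(L_2)^k\le C_k\big(M(L_1)^k+L_2\big)\qquad\text{for every }k\ge1 .
$$

The proof rests on two lemmas. When $1+q\le\theta_0M$, we put

$$
\varepsilon=\Big(\frac{1+q}M\Big)^{1/n},\qquad R_*=\varepsilon^{-1/(2n+8)} .
$$

**Lemma 5.1:**

*If $\theta_0$ is small and $1+q\le\theta_0M$, then*
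$$
|2\operatorname{tr}H-M|\le C\varepsilon M,\qquad H\ge-C\varepsilon M\,\mathrm{Id}.
$$
*In particular the Euclidean norm $|H|$ is comparable to $M$. Moreover $\eta\cdot H\eta\le C\varepsilon^{1/4}M$ whenever $|\eta|\le R_*$ and $r\eta\in\Lambda$.*

**Proof:**

Let $1\le R\le R_*$, $x\in\pi(B_{Rr})$ and $t\le2T$. Comparing the Gaussian with the weight in $q$, we get

$$
t^{-n/2}\!\int_\Omega e^{-c|x-x'|^2/t}(1+m)\,dx'\le CR^{n+1}(1+q)\max\{(s/t)^{n/2},(t/s)^{1/4}\}. \tag{5.1}
$$

In particular $|P_{2s}f(x_0)|\le C(1+q)\le C\varepsilon M$. As $\nabla z_s$ is bounded, (3.3) gives the assertion on the trace.

For $t\le s$, (3.7) and (3.10) give $P_{2t}|f|(x)\le CMR\,(1+\log(s/t))$. We take the geometric mean of this bound and of (5.1), with weights $1-1/n$ and $1/n$:

$$
P_{2t}|f|(x)\le C\varepsilon MR^2(s/t)^{1/2}(1+\log(s/t)).
$$

Hence, on $B_{Rr}$,

$$
0\le z-z_s\le\int_0^sP_{2t}|f|\,dt\le C\varepsilon MR^2r^2 .
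$$

On the same ball, (3.1) and (5.1) give

$$
|D^3z_s|\le CR^{n+1}(1+q)\int_s^Tt^{-3/2}(t/s)^{1/4}dt\le CR^{n+1}\varepsilon M/r .
$$

We expand $z_s$ at $0$ and use $z(0)=0$. With $b=\nabla z_s(0)/r$, we obtain

$$
\big|r^{-2}z(r\xi)-b\cdot\xi-\tfrac12\xi\cdot H\xi\big|\le C\varepsilon MR^{n+4}\qquad(|\xi|\le R). \tag{5.2}
$$

Take $R=1$ and use $z\ge0$. Adding the inequalities at $\xi$ and $-\xi$ gives the lower bound for $H$, so $|H|$ is comparable to $M$. The choice $\xi=-\sqrt\varepsilon\,b/|b|$ then gives $|b|\le C\sqrt\varepsilon M$. The last assertion follows from (5.2) with $R=R_*$, since $\varepsilon R_*^{n+4}=\sqrt\varepsilon$ and $R_*\le\varepsilon^{-1/10}$. □

**Lemma 5.2:**

*Let $\tilde m\ge0$ be integrable and supported in a slab $\{|\eta_i|\le b\}$. Let $\varrho=(\gamma*\tilde m-a_0)^+\gamma$. Then*
$$
\int\xi_i^2\varrho\,d\xi\le\Big(\frac34+3b^2\Big)\int\varrho\,d\xi .
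$$

**Proof:**

Put $t=(|\xi_i|-b)^+$. For $\xi_i>b$ we have $\partial_i(\gamma*\tilde m)\le-t\,\gamma*\tilde m$ and $\partial_i\gamma\le-t\gamma$. As $a_0>0$, this implies $\partial_i\varrho\le-2t\varrho$. The symmetric inequality holds for $\xi_i<-b$.

Multiplying by $t$ and integrating by parts, we get $2\int t^2\varrho\le\int\varrho$. It remains to note that $\xi_i^2\le\frac32t^2+3b^2$. □

**Proof of Proposition 5.1:**

For fixed $L$, take $\tilde m(\eta)=m(r\eta)\mathbf 1_{\{|\eta|\le R_*\}}$, and let $I=\int\varrho$. Choose axes in which $H$ is diagonal, with eigenvalues $\lambda_i$. By Lemma 5.1, on the support of $\tilde m$,

$$
\lambda_i^+\eta_i^2\le\eta\cdot H\eta+C\varepsilon MR_*^2\le C\varepsilon^{1/4}M .
$$

We apply Lemma 5.2 in each direction with $\lambda_i>0$. For small $\theta_0$, this gives

$$
\int(\xi\cdot H\xi-\operatorname{tr}H)\,\varrho\le I\sum_i\Big(-\frac{\lambda_i^+}4+C\varepsilon^{1/4}M+\lambda_i^-\Big)\le-\frac{MI}{10}.
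$$

Replacing $h$ by $\gamma*\tilde m$ in (4.5) produces an error of at most

$$
C\int_{|\eta|>R_*}e^{-|\eta|^2/5}m(r\eta)\,d\eta\le Ce^{-R_*^2/6}q .
$$

Therefore, for some $c_1>0$,

$$
|H|'\le-c_1I+Ce^{-R_*^2/6}q+Cs^c. \tag{5.3}
$$

Let $q_1=\int_{|\xi|<1}m(r\xi)\,d\xi$. Differentiation gives $q'=(\frac n2+\frac14)q_1-\frac14q$. Also

$$
I\ge\int\gamma\,(\gamma*\tilde m)-a_0\ge cq_1-a_0 .
$$

Hence $q'\le C_1I+(C_1-q)/4$ for some $C_1$. The function $q_*=(q-C_1)^+$ then satisfies $q_*'\le C_1I-q_*/4$ almost everywhere.

Our Lyapunov function is

$$
Y=|H|+\frac{c_1}{C_1}\,q_* .
$$

It is comparable to $M$, and by (5.3),

$$
Y'\le-\frac{c_1}{4C_1}q_*+Ce^{-R_*^2/6}q+Cs^c .
$$

If $q\ge2C_1$, then $q\le2q_*$, and the first term absorbs the second when $\theta_0$ is small. If $q<2C_1$, then $R_*\ge cM^{1/(n(2n+8))}$, and the second term is $O(M^{1-k})$ for every $k$. The same is true of $s^c$, since $M\le CL$. In both cases $(Y^k)'\le C_k$, and we integrate. □

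## 6. THE CASE OF A THICK CONTACT SET.

We use two classical facts on the solutions $V\ge0$ of $\Delta_0V=\mathbf 1_{\{V>0\}}$ (see [6, 7, 17]). For a unit vector $e$, put $V_e(\xi)=\frac12((\xi\cdot e)^+)^2$.

**(O1)** Let $V$ be a solution in $\mathbb R^n$ with $0\in\partial\{V>0\}$. Then $V$ is convex. If $\{V=0\}$ has positive density at $0$, then $\kappa^{-2}V(\kappa\,\cdot)\to V_e$ locally uniformly as $\kappa\to0$, for some $e$.

**(O2)** There are $\varepsilon_0,\beta_0\in(0,1)$ and $C$, depending on $n$, with the following property. If $V$ is a solution in $B_1$ with $|V-V_e|\le2\varepsilon_0$, then $\partial\{V>0\}\cap B_{1/2}$ is a $C^1$ hypersurface. At each of its points $\xi_1\in B_{1/4}$, with unit normal $e_1$ pointing into $\{V>0\}$,
$$
|V(\xi)-V_{e_1}(\xi-\xi_1)|\le C|\xi-\xi_1|^{2+\beta_0}\qquad(\xi\in B_{1/2}).
$$

We may decrease $\varepsilon_0$ at will. For large $M$, we define

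$$
v_L(\xi)=\frac{2z(r\xi)}{M(L)\,r^2},\qquad \phi(L)=\min_{|e|=1}\ \max_{\overline B_1}|v_L-V_e| .
$$

By (3.7) and (3.8), $F+a\ge M/2$ on $B_r$. So (4.7) gives

$$
\max_{\overline B_t(\xi)}v_L\ge ct^2\qquad\text{if }\xi\in\overline{\{v_L>0\}},\ B_t(\xi)\subset B_1. \tag{6.1}
$$

Consequently, if $\phi(L)$ is small and $e$ realizes the minimum, then in $B_{3/4}$

$$
v_L>0\ \text{ where }\xi\cdot e>C\sqrt\phi,\qquad v_L=0\ \text{ where }\xi\cdot e<-C\sqrt\phi. \tag{6.2}
$$

**Lemma 6.1:**

*For each $\theta>0$ there are $M_\theta$ and $C_\theta$ such that the hypothesis*
$$
M(L_1)\ge M_\theta,\qquad 1+q(L_1)\ge\theta M(L_1) \tag{6.3}
$$
*implies $\phi(L)\le CM(L)^{-\beta_0/4}$ for every $L\ge L_1$ with $L\ge L_1+C_\theta+\frac12\log M(L)$.*

**Proof:**

a) We show that (6.3) implies $\phi(L_2)\le\varepsilon_0$ for some $L_2\in[L_1,L_1+C_\theta]$. Otherwise there are points $x_j$ and numbers $L_j$ such that $M(L_j)\to\infty$, $1+q(L_j)\ge\theta M(L_j)$, and $\phi>\varepsilon_0$ on $[L_j,L_j+j]$.

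By (4.6) and Harnack's inequality, a subsequence of $v_{L_j}$ converges locally uniformly, and weakly in $W^{2,p}_{loc}$, to a solution $V$ in $\mathbb R^n$. By (6.1), $0\in\partial\{V>0\}$. By (4.6) again,

$$
\frac qM=\int\mathbf 1_\Lambda(r\xi)\max(1,|\xi|)^{-n-1/2}d\xi+O(1/M).
$$

Fatou's lemma then shows that $\{V=0\}$ has positive measure. This set is convex, so it has positive density at $0$. By (O1), $|\kappa^{-2}V(\kappa\,\cdot)-V_e|\le\varepsilon_0/2$ in $B_1$ for some $\kappa<1$. As $|M'|\le C$, we get $\phi(L_j+2\log(1/\kappa))\le\varepsilon_0$ for large $j$, a contradiction.

b) Suppose that $\phi(L)\le\varepsilon_0$ and that $M=M(L)$ is large. Let $V$ be the solution in $B_1$ which equals $v_L$ on $\partial B_1$. By (4.6),

$$
\Delta_0v_L=\mathbf 1_{\{v_L>0\}}+g,\qquad\|g\|_{L^{2n}(B_1)}\le C/M .
$$

We have $\Delta_0(v_L-V)\ge g$ on $\{v_L>V\}$, and $\Delta_0(V-v_L)\ge-g$ on $\{V>v_L\}$. Aleksandrov's maximum principle [14] gives $|V-v_L|\le C/M$. So (O2) applies to $V$.

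We claim that $\partial\{V>0\}$ has a point $\xi_1$ with $|\xi_1|\le CM^{-1/2}$. If $V(0)=0$, this follows from (6.1) at $\xi=0$. If $V(0)>0$, let $\xi_1$ be a zero of $V$ nearest to $0$. The nondegeneracy of $V$ and its closeness to $V_e$ give $|\xi_1|\le C\sqrt{\varepsilon_0}$. The normal at $\xi_1$ is $-\xi_1/|\xi_1|$. For small $\varepsilon_0$, (O2) thus gives $|\xi_1|^2/4\le V(0)\le C/M$, and the claim follows.

We apply (O2) at $\xi_1$ and rescale, using $|M'|\le C$. This gives

$$
\phi\big(L+2\log\tfrac1\kappa\big)\le C\big(\kappa^{\beta_0}+M(L)^{-1/2}\kappa^{-1}\big),\qquad M(L)^{-1/2}\le\kappa\le\tfrac14. \tag{6.4}
$$

c) By (3.8), $M\ge M_\theta-C$ on $[L_1,\infty)$. Fix $\kappa_0$ small, and then $M_\theta$ large, so that the right side of (6.4) is at most $\varepsilon_0$ for $\kappa\in[\kappa_0^2,\kappa_0]$. By iteration, $\phi\le\varepsilon_0$ on $[L_2+2\log(1/\kappa_0),\infty)$.

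We enlarge $C_\theta$ accordingly. The lemma follows from (6.4), applied at $L-\frac12\log M(L)$ with $\kappa=M(L)^{-1/4}$. □

**Remark 6.1:**

The condition on $L$ holds for all large $L$, since $M\le CL$. We take $M_\theta$ so large that (6.2) applies. Then (6.3) implies that, for all small $r$, each of the sets $\Lambda\cap B_r(x_0)$ and $\{z>0\}\cap B_r(x_0)$ contains an open set of measure at least $cr^n$, with $c$ independent of $\theta$. In particular $x_0\in S_{reg}\cap S$.

Let $\Psi$ be the standard normal distribution function on $\mathbb R$.

**Proposition 6.1:**

*Assume (6.3). Let $L\ge L_1$ satisfy $L\ge L_1+C_\theta+\log M(L)$. Then, for some unit vector $e$,*
$$
h(\xi)=(1+o(1))\,M\,\Psi(-\xi\cdot e)+o(1)\qquad(|\xi|\le\log M), \tag{6.5}
$$
$$
M'=\big(a_0^2+o(1)\big)\frac{\log M}M,\qquad\text{and so}\qquad\Big(\frac{M^2}{\log M}\Big)'=2a_0^2+o(1). \tag{6.6}
$$
*The terms $o(1)$ tend to zero as $M=M(L)\to\infty$, uniformly in $x_0$, $L$ and $\xi$.*

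**Proof:**

We apply Lemma 6.1 and (6.2) at the scale $4r\log M$. In the ball $|\eta|\le3\log M$, the set $\{\eta;\ r\eta\in\Lambda\}$ lies between the half-spaces $\{\eta\cdot e<-\delta\}$ and $\{\eta\cdot e\le\delta\}$, where $\delta=CM^{-\beta_0/8}\log M$.

Let $\omega$ be the convolution of $\gamma$ with the indicator function of this set. Since $0<(\log\Psi)'(t)\le C(1+|t|)$, we have

$$
\omega(\xi)=(1+o(1))\Psi(-\xi\cdot e)+O(M^{-2})\qquad(|\xi|\le\log M).
$$

On the same ball, the Cauchy–Schwarz inequality and (4.6) give

$$
|h-M\omega|\le C(\log M)^{n+1}\sqrt\omega\le\sqrt M\,\omega+o(1).
$$

This proves (6.5).

Put $t=-\xi\cdot e$. In (4.4), the remainder and the region $|\xi|>\log M$ contribute $O(M^{-2})$. For $|\xi|\le\log M$, the difference $(a_0-h)^+-(a_0-M\Psi(t))^+$ is $o(1)$, and it vanishes where $M\Psi(t)\ge2a_0+1$. Since $\Psi^{-1}(\tau)^2\sim2\log(1/\tau)$ as $\tau\to0$, we have

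$$
\int_{\{M\Psi(t)\le2a_0+1\}}(|\xi|^2+n)\,\gamma\,d\xi\le C\,\frac{\log M}M .
$$

So we may replace $h$ by $M\Psi(t)$ in (4.4), with an error $o(M^{-1}\log M)$. The directions orthogonal to $e$ then contribute nothing. With $\tau=M\Psi(t)$, what remains is

$$
\frac1M\int_0^{a_0}\big(\Psi^{-1}(\tau/M)^2-1\big)(a_0-\tau)\,d\tau=\big(a_0^2+o(1)\big)\frac{\log M}M .\qquad\square
$$

## 7. PROOF OF THE MAIN RESULTS.

We shall use the fact that $M^2/\log M\sim2B^2L$, with $B>0$ and $M\to\infty$, is equivalent to $M\sim B\sqrt{L\log L}=B\,\ell(s)$.

**Lemma 7.1:**

*(i) For each $\delta>0$ there is $C_\delta$ such that $M(x,s)\le(A+\delta)\ell(s)+C_\delta$ for all $x\in\Lambda$ and $s\le e^{-L_0}$.*

*(ii) If $x_0\in\partial\Lambda\setminus S_{reg}$, then $M(x_0,s)\le C_k|\log s|^{1/k}$ for all $k\ge1$ and $s\le e^{-L_0}$.*

**Proof:**

If $\Lambda=\overline\Omega$, then $f^-=0$ and $M$ is bounded. Otherwise, by Lemma 3.2, it is enough to consider $x_0\in\partial\Lambda$ with $a_0>0$.

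Take $\theta=\theta_0$. We may assume that $M_\theta>M(x,e^{-L_0})$ for all $x$. Let $L_1\le\infty$ be the first value at which (6.3) holds.

Suppose that $L\le L_1$ and $M(L)>M_\theta$. Then $L$ is the right end of an interval which starts at a point where $M=M_\theta$, and on which $1+q\le\theta_0M$. So Proposition 5.1 gives

$$
M(L)\le C_kL^{1/k}\qquad(L_0\le L\le L_1). \tag{7.1}
$$

If $x_0\notin S_{reg}$, then $L_1=\infty$ by Remark 6.1. This proves (ii). Also, (7.1) gives (i) for $L\le L_1$.

Suppose now that $L_1<\infty$. Then $x_0\in S$, so $a_0\le A$. If $L_1\le L<L_1+C_\theta+\log M(L)$, the bound $|M'|\le C$ implies $M(L)\le2M(L_1)+C$. Hence, whenever $L\ge L_1$ and $M(L)\ge2M(L_1)+C_\delta$, Proposition 6.1 applies and gives $(M^2/\log M)'\le2A^2+\delta$. With (7.1) for $k=3$, we obtain

$$
\frac{M(L)^2}{\log M(L)}\le(2A^2+\delta)L+CL^{2/3}+C_\delta\qquad(L\ge L_1).
$$

The constants do not depend on $x_0$, and $\delta$ is arbitrary. This proves (i). □

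**Proof of Theorem 2.2:**

(i) Let $x_0\in S_{reg}$. By Lemma 4.2 and (4.6), hypothesis (6.3) holds for some $\theta>0$ and some $L_1$. So Remark 6.1 applies, and $x_0\in S$.

Now take $L_1$ very large, and let $x_1\in\partial\Lambda$ with $|x_1-x_0|\le ce^{-L_1/2}$. Then $a(x_1)>0$. By (3.7) and (3.8),

$$
M(x_1,s)\ge M(x_0,e^{-L_1})-C\qquad(s\le e^{-L_1}).
$$

By Remark 6.1 at $x_0$ and (4.6) at $x_1$, hypothesis (6.3) holds at $x_1$, with a value of $\theta$ independent of $x_1$ and $L_1$. So $x_1\in S_{reg}$, and $S_{reg}$ is open in $\partial\Lambda$.

Moreover, Lemma 6.1 and (6.6) hold at all these points $x_1$ beyond a common value of $L$. The error in (6.6) is as small as we wish if $L_1$ is large. Integrating, we get

$$
\frac{M(x_1,s)}{\ell(s)}\to a(x_0)\quad\text{and}\quad\phi\to0,\qquad\text{as }s\to0\text{ and }\partial\Lambda\ni x_1\to x_0. \tag{7.2}
$$

To prove density, let $x^*\in S$ with $a(x^*)>0$. Let $U$ be a small neighbourhood of $x^*$ on which $a>0$, with $U\cap\Omega$ connected. The set $U\cap\Omega$ contains a point of $\Lambda^\circ$ and a point where $z>0$. Move a small closed ball along a path from the first point to the second, until it first meets $\overline{\{z>0\}}$. The ball is then contained in $\Lambda$, so any point of contact belongs to $S_{reg}\cap\Omega\cap U$.

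(ii) By (4.3) and (6.5), $w(x_0,s)=(\frac12+o(1))M(x_0,s)$. With (7.2), this gives the first limit. The second follows from $\mu=N(F+a)$ on $\Lambda^\circ$, Lemma 3.2(ii) and (7.2).

For the third, let $x\notin\Lambda$ be close to $x_0\in\Omega$, and let $x_1$ be a nearest point of $\Lambda$. By (i), $x_1\in S$, so $|x-x_1|=d(x)$. Use the chart at $x_1$ with $r=2d(x)$. Near $0$ this chart is smooth, and its differential at $0$ is an isometry.

Thus $x=\pi(r\xi)$ with $|\xi|\to\frac12$, and $v_L>0$ in a ball of center $\xi$ and radius $\frac12-o(1)$. By (6.2) and (7.2), $\xi\cdot e\to\frac12$. Hence $v_L(\xi)\to\frac18$, that is,

$$
z(x)\sim\tfrac14\,d(x)^2\,M(x_1,2d(x)^2).
$$

We conclude with (7.2).

(iii) For $x_0\in\partial\Lambda$, use Lemma 7.1(ii) and (3.10). Near any other point, $f$ is bounded by (3.6) and Lemma 3.2(ii), so $w(x_0,\cdot)$ is bounded. □

**Remark 7.1:**

No point of $\partial\Lambda\cap\{a>0\}$ is a Lebesgue density point of $\Lambda$. On $S_{reg}$ this follows from Remark 6.1, and at the other points the density is zero. Hence $\partial\Lambda\cap\{a>0\}$ is negligible.

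**Proof of Theorem 2.1:**

If $\Lambda=\emptyset$ or $\Lambda=\overline\Omega$, then $A=0$ and $f$ is bounded, so the theorem holds. We exclude these cases.

Let $x\in\overline\Omega$, and let $x_1$ be a nearest point of $\Lambda$. For $x'\in\Lambda$ we have $|x'-x_1|\le2|x'-x|$. So (3.1), (3.6) and (3.10) give

$$
w(x,s)\le C+P_s(F\mathbf 1_\Lambda)(x)\le M(x_1,s)+C .
$$

By Lemma 7.1(i), the upper limit in the theorem is at most $A$.

Let $x_0\in S_{reg}$ and $K>0$. We use (4.3) and (6.5) at $\xi=-Ke$, together with (7.2). They show that the lower limit is at least $\Psi(K)\,a(x_0)$. Letting $K\to\infty$ and using the density in Theorem 2.2(i), we find that it is at least $A$.

If $\mu$ is bounded, so is $\bar u$, by (3.5). If $\bar u$ is bounded, then $A=0$. Finally, suppose that $A=0$. Then Lemma 3.2 bounds $F$ on $\Lambda^\circ$, and almost everywhere on $\{a\le0\}$. By Remark 7.1 and (3.6), $\mu$ is bounded.

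If $A>0$, the proof of Theorem 2.2(i) gives a point of $S_{reg}\cap\Omega$. By Theorem 2.2(ii), $z$ is not of class $C^{1,1}$ near this point. □

**Proof of Theorem 2.3:**

Let $\mathcal U$ be the set of Hölder continuous targets such that:

- $\Lambda\neq\overline\Omega$, and $a>0$ on $\Lambda$;
- the solution of (1.1) without the state constraint violates this constraint.

With or without the state constraint, the final state depends continuously on $y_d$ in $L^2(\Omega)$, by strong convexity. By Remark 3.1, the map $y_d\mapsto z$ is also continuous for the uniform norm. So each of the two conditions is open.

If $y_d\in\mathcal U$, then $\mu\ne0$, so $|\Lambda|>0$. By Remark 7.1, $\Lambda^\circ\ne\emptyset$. Since $\overline\Omega$ is connected, $S\neq\emptyset$, and so $A>0$.

It remains to show that $\mathcal U\ne\emptyset$. Take a small ball $B_\varepsilon(x^*)\subset\Omega$ and a smooth $f_0$ with $|f_0|\le1$, equal to $1$ on $B_{\varepsilon/2}(x^*)$ and to $-1$ outside $B_\varepsilon(x^*)$. By (3.1), the function $Z_0=Z(f_0)$ is Lipschitz and positive on $\overline\Omega$, and $Z_0\ge c\varepsilon^2$ on $B_\varepsilon(x^*)$.

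On the other hand, $\int(P_sf_0)^+\le C\varepsilon^n$ for all $s$, and $(P_sf_0)^+=0$ for $C\varepsilon^2\le s\le T$. Hence $\int Z_0\le C\varepsilon^{n+2}$. For small $\varepsilon$, the minimum of $Z_0$ is therefore attained only where $f_0=-1$.

For $\lambda>0$, consider the target

$$
y_d^\lambda=\alpha T+\lambda Z_0+N(\alpha+\lambda f_0).
$$

The control $u(T-s)=\alpha+\lambda(P_sf_0)^+$ has final state $\alpha T+\lambda Z_0$. It satisfies the optimality conditions of the problem without state constraint, so by convexity it solves that problem.

For $\lambda_0=-\alpha T/\min Z_0$ this control is admissible, hence equal to $\bar u$. Then $\Lambda$ is the set of minimum points of $Z_0$, and $a=\lambda_0$ on $\Lambda$. So the first condition holds at $\lambda_0$, and therefore for $\lambda$ near $\lambda_0$. The second holds for every $\lambda<\lambda_0$. Thus $\mathcal U\neq\emptyset$, and $\mathcal U$ contains polynomials by the Weierstrass theorem. □
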